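# A QUADRATIC PENALTY EXTERIOR POINT METHOD WITH A POLYNOMIAL ITERATION BOUND FOR CONVEX OPTIMIZATION UNDER LINEAR OR SEMIDEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a closed convex function subject to $m$ linear inequalities, or to a linear matrix inequality of order $m$, with injective linear part. We give a primal-dual exterior point method that only minimizes a quadratic penalty function, changes the penalty parameters and averages the minimizers. If a KKT point exists, the method reaches relative accuracy $\varepsilon$ from any point in the domain of the objective after $O(m\Lambda(\Lambda+\log m))$ exact minimizations. Here $\Lambda$ is logarithmic in $1/\varepsilon$ and in the initial error. No interior feasible point, nondegeneracy or condition number is involved. For a linear or convex quadratic objective, each minimization is one linear system. We also show that every deterministic method that learns the objective only through such minimizations needs $m$ of them for some polyhedral objective. If the penalty terms may be shifted, the upper bound improves to $O(\sqrt m\,\Lambda\log 2m)$.

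**Key words:** *convex optimization, primal-dual exterior point method, quadratic penalty function, iteratively reweighted least squares, iteration complexity, warm start*

**Mathematics Subject Classification:** *90C25, 90C22, 90C60, 65K05*

---

## 1 Introduction

The problem studied here is

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\succeq 0. \tag{1.1}$$

The function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is closed, proper and convex. The map $g$ from $\mathbf R^n$ to the space $\mathbf S^m$ of symmetric matrices is affine, and its linear part is injective. In the *diagonal case*, $g=\operatorname{diag}(g_1,\dots,g_m)$, we have $m$ linear inequalities. The standard form $Ax=b$, $x\ge0$ is included by writing each equation as two inequalities.

Interior point methods have polynomial iteration bounds, but they are hard to restart from an approximate solution. This led Yamashita and Tanabe [18] to a primal-dual exterior point method, which treats inequalities by a smoothed exact penalty. Igarashi and Yabe [6] gave that method a differentiable merit function by treating the equations with the classical quadratic penalty [5]. Both papers allow nonconvex problems and prove global convergence. They do not bound the number of iterations, even for linear programs. Moreover, the limit in [6] can be infeasible when the exact penalty parameter is too small.

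We show that for (1.1) the quadratic penalty alone yields a polynomial bound, provided that each constraint has its own parameter. In the diagonal case our only subproblem is the minimization of

$$f(x)+\sum_{i=1}^m\frac{g_i(x)^2}{2\mu_i}, \tag{1.2}$$

in which every inequality is penalized as if it were an equation. The method keeps two positive vectors $u,v\in\mathbf R^m$ and alternates between two operations.

* Minimize (1.2), taking $\mu_i=\frac32u_i/v_i$ if constraint $i$ held at the previous minimizer and $\mu_i=\frac23u_i/v_i$ if it was violated. Repeat until the signs of the $g_i$ have nearly settled.
* With $z_i=-g_i(x)/\mu_i$, replace $u_i$ by $u_i+\theta g_i(x)$ and $v_i$ by $v_i+\theta z_i$, where $1/\theta=10\max_i|g_i(x)/u_i-z_i/v_i|$.

The output is a weighted average of the starting point and the minimizers. The unequal factors $\frac32$ and $\frac23$ force $\prod_iu_iv_i$ to grow geometrically, and convexity turns this growth into convergence. Assuming that the subproblems are solved exactly, we prove the following.

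1. If a KKT point exists, then $O(m\Lambda(\Lambda+\log m))$ minimizations suffice (Theorem 3.6). The quantity $\Lambda$ is logarithmic in the accuracy and the initial error. When the size of that error is known, $\Lambda$ depends only on the factor by which it is to be reduced. A version without KKT points also holds, for feasible problems that remain bounded below after a relaxation (Theorem 3.7).
2. Under the same assumptions, $O(\sqrt m\,\Lambda\log 2m)$ minimizations suffice if the penalty terms may be shifted, as in the method of multipliers [15].
3. Without shifts, every deterministic rule for choosing the $\mu_i$ needs $m$ minimizations for some polyhedral $f$ with $\Lambda=O(\log m)$ (Theorem 4.1). Thus the power of $m$ in the first result is optimal for general convex $f$.

The closest earlier result is the primal-dual affine scaling method of Monteiro, Adler and Resende [12]. Suppose that $f$ is quadratic and that $u,v$ are the slacks and multipliers of a strictly feasible primal-dual pair. Then the minimizer of (1.2) with $\mu_i=u_i/v_i$ is reached by twice their direction. They obtain $O(mL^2)$ iterations for data of bit length $L$, starting from a feasible and well centered pair. We obtain the same order from an arbitrary point, without an interior and without embedding the problem in a larger one. Our proof also covers general convex objectives and matrix inequalities.

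Other reweighted least squares methods use different subproblems. Their bounds for linear programs and for $\ell_1$ or $\ell_\infty$ regression are polynomial in $1/\varepsilon$ [4, 16], or require a null space property [9]. Among noninterior smoothing methods, that of Burke and Xu [1] converges linearly at a rate depending on the data. Dai, Diao, Liu and Zhang [3] recently obtained $O(\sqrt m\log(1/\varepsilon))$ iterations for symmetric cone programs, after a first phase that enters a neighborhood of a path.

The exponent $\frac12$ in our second result is the usual one for interior point methods. It is attained, for example, by self-dual embedding for linear programs [19], and by proximal path following for general convex $f$ from an interior point [17]. Our bound needs no interior, and its dependence on a warm start involves none of the condition measures that occur in analyses such as [20].

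Several of our tools are borrowed. We use the scaling of Nesterov and Todd [14], Minty's parametrization [11], and a product as the measure of progress, as in [2, 7]. The comparison with a KKT point is familiar from infeasible interior point methods [8].

Section 2 introduces the penalty function and the scaling. Section 3 states the algorithm and proves the upper bounds. Section 4 proves the lower bound.

## 2 Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and use the Frobenius norm $\|\cdot\|$. The positive semidefinite cone is $\mathbf S^m_+$. Scalar functions act on symmetric matrices through the eigenvalues, and $\operatorname{sgn}0=1$. The map $X\mapsto|X|$ is the reflection in the convex cone $\mathbf S^m_+$, so

$$\big\||X|-|Y|\big\|\le\|X-Y\|. \tag{2.1}$$

All constants in $O(\cdot)$ are absolute.

The Lagrangian of (1.1) is $L(x,Z)=f(x)-\langle Z,g(x)\rangle$. We call $(x,Z)$ *stationary* if $x$ minimizes $L(\cdot,Z)$. No sign condition is imposed on $Z$. A *KKT point* is a stationary pair with $g(x)\succeq0$, $Z\succeq0$ and $\langle g(x),Z\rangle=0$. For two stationary pairs, adding $L(x,Z)\le L(x',Z)$ and $L(x',Z')\le L(x,Z')$ gives

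$$\langle g(x)-g(x'),\,Z-Z'\rangle\ge0. \tag{2.2}$$

For a parameter $M\succ0$ and a shift $C\in\mathbf S^m$, define the quadratic penalty function

$$F(x;M,C)=f(x)+\tfrac12\big\|M^{-1/2}(g(x)-C)M^{-1/2}\big\|^2 .$$

In the diagonal case, $C=0$ and $M^2=\operatorname{diag}(\mu_i)$ give (1.2). Since $F$ is closed, proper and strongly convex, it has a unique minimizer $x$. With $Z=-M^{-1}(g(x)-C)M^{-1}$, the optimality condition reads

$$(x,Z)\ \text{is stationary},\qquad g(x)+MZM=C. \tag{2.3}$$

Following [6], we call a solution of (2.3) a shifted KKT (SKKT) point, also when $C=0$. If $f$ is linear or quadratic, (2.3) is a linear system.

Given $U,V\succ0$, let $S\succ0$ be the Nesterov–Todd scaling matrix, defined by $S^2=V^{-1/2}(V^{1/2}UV^{1/2})^{1/2}V^{-1/2}$. Put

$$W=SVS=S^{-1}US^{-1},\qquad \omega=\lambda_{\min}(W).$$

Since $W^2=S^{-1}UVS$, we have

$$\|W\|^2=\langle U,V\rangle,\qquad \omega^2=\lambda_{\min}(UV),\qquad \det W^2=\det(UV). \tag{2.4}$$

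To a pair $(x,Z)$ we attach the matrices

$$P=S^{-1}g(x)S^{-1}+SZS,\qquad Q=S^{-1}g(x)S^{-1}-SZS. \tag{2.5}$$

**Lemma 2.1.** *Let $(x,Z)$ and $(x',Z')$ be stationary, and let $P,Q$ and $P',Q'$ be attached to them with the same $S$. Then*

$$4\langle g(x),Z\rangle=\|P\|^2-\|Q\|^2\qquad\text{and}\qquad\|Q-Q'\|\le\|P-P'\|.$$

*Proof.* The identity follows by expanding the squares. The same expansion for the differences, together with (2.2), gives the inequality. □

We initialize $U$ and $V$ by the smoothing function $h(a,\mu)=\frac12(\sqrt{a^2+\mu^2}-a)$ of [6, 18]. For $x_0\in\mathbf R^n$, $Z_0\in\mathbf S^m$ and $\delta>0$, let

$$U_0=h(Z_0-g(x_0),2\delta),\qquad V_0=h(g(x_0)-Z_0,2\delta),\qquad r_0=\|U_0-g(x_0)\|. \tag{2.6}$$

Then $U_0,V_0\succ0$, $U_0V_0=\delta^2I$ and $U_0-V_0=g(x_0)-Z_0$.

**Lemma 2.2.** *Let $(x^*,Z^*)$ be a KKT point, and put*

$$R=\|g(x_0)-g(x^*)\|+\|Z_0-Z^*\|,\qquad \Gamma=m\delta^2+R^2. \tag{2.7}$$

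*Then $\Psi:=\langle U_0,Z^*\rangle+\langle V_0,g(x^*)\rangle\le\Gamma$ and $r_0\le3\sqrt\Gamma$.*

*Proof.* Let $X=U_0-g(x^*)$ and $Y=V_0-Z^*$. Then $\|X-Y\|\le R$ and $\langle X,Y\rangle=m\delta^2-\Psi$. The first claim follows from $\langle X,Y\rangle\ge-\frac14\|X-Y\|^2$. Since $\Psi\ge0$, we also have

$$\|X\|^2\le\|X-Y\|^2+2\langle X,Y\rangle\le2\Gamma .$$

Hence $r_0\le\|X\|+R\le3\sqrt\Gamma$. □

## 3 Algorithm and Its Iteration Bound

Section 3.1 describes the outer iteration. Section 3.2 gives two inner iterations, one without shifts and one with them. Section 3.3 counts the minimizations.

### 3.1 Outer iteration

An inner iteration returns a stationary pair, its matrices $P$ and $Q$, and a matrix $B$. Both of our inner iterations will ensure that

$$\|P\|\le\tfrac12\|Q\|\qquad\text{and}\qquad B\succeq|Q|. \tag{3.1}$$

**Algorithm EQ**

**Step 0.** (Initialize) Choose $x_0\in\operatorname{dom}f$, $Z_0\in\mathbf S^m$, $\delta>0$ and $\varepsilon\in(0,1)$. Define $U_0,V_0$ by (2.6). Put $\bar x_0=x_0$, $T_0=1$ and $k=0$.

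**Step 1.** (Termination) If $T_k\ge1/\varepsilon$, return $\bar x_k$.

**Step 2.** (SKKT point) Compute $S_k,W_k,\omega_k$ from $U_k,V_k$. Run the inner iteration to obtain $(x_{k+1},Z_{k+1})$ and $P_k,Q_k,B_k$. If $Q_k=0$, return $x_{k+1}$.

**Step 3.** (Step size) Put $\theta_k=1/\big(10\lambda_{\max}(W_k^{-1}B_k)\big)$.

**Step 4.** (Update) Put

$$U_{k+1}=U_k+\theta_kg(x_{k+1}),\qquad V_{k+1}=V_k+\theta_kZ_{k+1},$$

$$T_{k+1}=T_k+\theta_k,\qquad \bar x_{k+1}=(T_k\bar x_k+\theta_kx_{k+1})/T_{k+1}.$$

Increase $k$ by one and return to Step 1. □

If $Q_k=0$, then $P_k=0$ by (3.1). Hence $g(x_{k+1})=Z_{k+1}=0$, and $x_{k+1}$ solves (1.1) exactly.

When we discuss a single outer iteration, we drop the index $k$ and mark the updated quantities with $+$. With $H=W+\theta P/2$, Step 4 becomes

$$S^{-1}U^+S^{-1}=H+\theta Q/2,\qquad SV^+S=H-\theta Q/2. \tag{3.2}$$

The first lemma gives a criterion for the new matrices to be positive definite.

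**Lemma 3.1.** *Suppose that $U,V\succ0$, $Q\neq0$ and (3.1) holds. Then*

$$\theta\,QW^{-1}Q\preceq B/10. \tag{3.3}$$

*If a number $\alpha>0$ satisfies $H+\alpha I\succeq W$ and $H-\alpha I\succeq\theta B/40$, then $U^+,V^+\succ0$ and $\omega^+\ge\alpha$.*

*Proof.* Step 3 gives $\theta|Q|\preceq\theta B\preceq W/10$. Let $N=|Q|^{1/2}$ and $\Sigma=\operatorname{sgn}Q$. The matrix $\theta NW^{-1}N$ has the same eigenvalues as $\theta W^{-1/2}|Q|W^{-1/2}$, so it is at most $I/10$. Since $Q=N\Sigma N$,

$$\theta QW^{-1}Q=N\Sigma\,(\theta NW^{-1}N)\,\Sigma N\preceq|Q|/10 .$$

This proves (3.3). By the hypotheses on $\alpha$, and then by (3.3) and a Schur complement,

$$\begin{pmatrix}H+\alpha I&\theta Q/2\\ \theta Q/2&H-\alpha I\end{pmatrix}\succeq\begin{pmatrix}W&\theta Q/2\\ \theta Q/2&\theta B/40\end{pmatrix}\succeq0 .$$

Conjugation by $\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ yields

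$$\begin{pmatrix}H+\theta Q/2&\alpha I\\ \alpha I&H-\theta Q/2\end{pmatrix}\succeq0 .$$

The off-diagonal block is nonsingular, so both diagonal blocks are positive definite. Moreover $H+\theta Q/2\succeq\alpha^2(H-\theta Q/2)^{-1}$. By (3.2), $U^+,V^+\succ0$ and $\lambda_{\min}(U^+V^+)\ge\alpha^2$. □

The next lemma shows that the errors of $\bar x_k$ are of order $1/T_k$, and that $W_k$ cannot grow unless $T_k$ does.

**Lemma 3.2.** *Suppose that $U_j,V_j\succ0$ for $j\le k$ and that (3.1) holds for $j<k$. Put $D_k=-\sum_{j<k}\theta_j\langle g(x_{j+1}),Z_{j+1}\rangle$. Then $D_k\ge0$, and the following hold.*

(i) $\operatorname{dist}(g(\bar x_k),\mathbf S^m_+)\le r_0/T_k$.

(ii) *For every feasible $x'\in\operatorname{dom}f$,*

$$T_k\big(f(\bar x_k)-f(x')\big)+D_k\le f(x_0)-f(x')+\langle V_0,g(x')\rangle .$$

(iii) $\|W_k\|^2\le T_k\,(m\delta^2+D_k/3)$.

(iv) *If $(x^*,Z^*)$ is a KKT point, then $D_k\le\Gamma$.*

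*Proof.* Lemma 2.1 and (3.1) give

$$D_k\ge\tfrac34\sum_{j<k}\theta_j\|P_j\|^2\ge0. \tag{3.4}$$

(i) Since $g$ is affine, $T_kg(\bar x_k)=U_k-(U_0-g(x_0))$. Now use $U_k\succ0$.

(ii) Multiply $L(x_{j+1},Z_{j+1})\le L(x',Z_{j+1})$ by $\theta_j$ and sum over $j<k$. This gives

$$\sum_{j<k}\theta_j\big(f(x_{j+1})-f(x')\big)+D_k\le\langle V_0-V_k,g(x')\rangle\le\langle V_0,g(x')\rangle .$$

Add $f(x_0)-f(x')$ to both sides and use the convexity of $f$.

(iii) By (2.4) and (3.2), $\|W^+\|^2=\|H\|^2-\theta^2\|Q\|^2/4$. Hence $\|W^+\|\le\|W\|+\theta\|P\|/2$. Since $W_0=\delta I$,

$$\|W_k\|\le\sqrt m\,\delta+\sum_{j<k}\theta_j\|P_j\|/2 .$$

Apply the Cauchy–Schwarz inequality with the weights $1,\theta_0,\dots,\theta_{k-1}$, whose sum is $T_k$, and then use (3.4).

(iv) By (2.2) and $\langle g(x^*),Z^*\rangle=0$,

$$-\langle g(x_{j+1}),Z_{j+1}\rangle\le-\langle g(x_{j+1}),Z^*\rangle-\langle Z_{j+1},g(x^*)\rangle .$$

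Summing with the weights $\theta_j$ and using Lemma 2.2, we obtain

$$D_k\le\langle U_0-U_k,Z^*\rangle+\langle V_0-V_k,g(x^*)\rangle\le\Psi\le\Gamma .\qquad\square$$

### 3.2 Finding a suitable SKKT point

It remains to make $W_k$ grow. Throughout this subsection $U,V\succ0$ are fixed, and a superscript $l$ counts the inner iterations. We look for an SKKT point with $P\approx B/5$.

The first inner iteration takes $B=|Q|$ and changes only the penalty parameter.

**Algorithm RW** (reweighting)

**Step 0.** (Initialize) Put $\Sigma^0=I$ and $l=0$.

**Step 1.** (Minimize) Solve (2.3) with $M=S\,(3/2)^{\Sigma^l/2}\,S$ and $C=0$. Form $P^l,Q^l$ by (2.5). Put $B^l=|Q^l|$ and $E^l=P^l-B^l/5$.

**Step 2.** (Termination) Return the current pair and $P^l,Q^l,B^l$ if

$$\|E^l\|\le\frac{\omega\,\lambda_{\max}(W^{-1}B^l)}{10m}. \tag{3.5}$$

**Step 3.** (Update) Put $\Sigma^{l+1}=\operatorname{sgn}Q^l$, increase $l$ by one and return to Step 1. □

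In the diagonal case with diagonal $Z_0$, all matrices remain diagonal, and Algorithms EQ and RW reduce to the method described in Section 1. If in addition $f$ is quadratic, Algorithm RW is the generalized Newton method, with unit steps, for the differentiable function

$$f(x)+\sum_{i=1}^m\frac{v_i}{2u_i}\Big(\tfrac23\max\{g_i(x),0\}^2+\tfrac32\min\{g_i(x),0\}^2\Big).$$

The contraction argument below is of the kind used by Mangasarian [10] for absolute value equations.

**Lemma 3.3.** *Algorithm RW stops after at most $2+\log_2(6m\|W\|/\omega)$ minimizations, and its output satisfies (3.1).*

*Proof.* Write $X\circ Y=(XY+YX)/2$. Work in an orthonormal basis in which $\Sigma^l=\operatorname{diag}(\sigma_i)$, with $\sigma_i=\pm1$. Equation (2.3) says that

$$(S^{-1}g(x)S^{-1})_{ij}=-\kappa_{ij}\,(SZS)_{ij},\qquad\kappa_{ij}=(3/2)^{(\sigma_i+\sigma_j)/2}.$$

Hence $P^l_{ij}=\frac{\kappa_{ij}-1}{\kappa_{ij}+1}Q^l_{ij}=\frac{\sigma_i+\sigma_j}{10}Q^l_{ij}$. In other words,

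$$P^l=\tfrac15\,\Sigma^l\circ Q^l,\qquad\|P^l\|\le\tfrac15\|Q^l\|. \tag{3.6}$$

This proves (3.1).

Let $\Delta=Q^{l+1}-Q^l$. Since $\Sigma^{l+1}\circ Q^l=|Q^l|$, we have

$$P^{l+1}-P^l=\tfrac15\Sigma^{l+1}\circ\Delta-E^l,\qquad E^{l+1}=\tfrac15\big(\Sigma^{l+1}\circ\Delta+|Q^l|-|Q^{l+1}|\big).$$

The first identity and Lemma 2.1 give $\|\Delta\|\le\frac15\|\Delta\|+\|E^l\|$, so $\|\Delta\|\le\frac54\|E^l\|$. The second identity and (2.1) then give

$$\|E^{l+1}\|\le\tfrac25\|\Delta\|\le\tfrac12\|E^l\|.$$

By (3.6), $\|E^0\|\le\frac25\|Q^0\|$. By Lemma 2.1 and (3.6),

$$\|Q^0\|-\|Q^l\|\le\|P^0-P^l\|\le\tfrac15\big(\|Q^0\|+\|Q^l\|\big),$$

so $\|Q^0\|\le\frac32\|Q^l\|$. Finally, put $\tau=\lambda_{\max}(W^{-1}B^l)$. Then $0\preceq|Q^l|\preceq\tau W$, so $\|Q^l\|\le\tau\|W\|$. Together these estimates give

$$\|E^l\|\le\tfrac35\,2^{-l}\,\tau\|W\|.$$

Thus (3.5) holds once $2^l\ge6m\|W\|/\omega$. □

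**Lemma 3.4.** *If Algorithm RW returns $Q\ne0$, then $U^+,V^+\succ0$, and*

$$\omega^+\ge\Big(1-\frac1{200m}\Big)\omega,\qquad\det(U^+V^+)\ge e^{1/250}\det(UV).$$

*Proof.* We have $H=W+\theta B/10+\theta E/2$. By (3.5), $\theta\|E\|\le\omega/(100m)$. Hence $\alpha=(1-\frac1{200m})\omega$ satisfies $H-\alpha I\succeq\theta B/10$ and $H+\alpha I\succeq W$. Lemma 3.1 gives the first two claims.

For $X\in\mathbf S^m$ write $\hat X=\theta W^{-1/2}XW^{-1/2}$, and put $t=\operatorname{tr}\hat B$. The matrix $\hat B$ is positive semidefinite with largest eigenvalue $1/10$. Therefore

$$t\ge\frac1{10},\qquad\|\hat B\|^2\le\frac t{10},\qquad\|\hat Q\|^2\le\frac t{10},\qquad\|\hat E\|\le\frac1{100m}.$$

The third inequality follows from $\|\hat Q\|^2=\theta^2\operatorname{tr}(W^{-1}QW^{-1}Q)$ and (3.3). Since $\hat P=\hat B/5+\hat E$,

$$\operatorname{tr}\hat P\ge\frac t5-\frac1{100}\ge\frac t{10},\qquad\|\hat P\|\le\frac15\sqrt{\frac t{10}}+\frac1{100}\le\frac3{10}\sqrt{\frac t{10}} .$$

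Also $-\hat B\preceq\hat Q\preceq\hat B$, so the eigenvalues of $(\hat P\pm\hat Q)/2$ lie in $[-\frac12,\frac12]$. On this interval $\log(1+s)\ge s-s^2$. Using (3.2), we conclude that

$$\begin{aligned}\log\frac{\det(U^+V^+)}{\det(UV)}&=\log\det\Big(I+\frac{\hat P+\hat Q}2\Big)+\log\det\Big(I+\frac{\hat P-\hat Q}2\Big)\\&\ge\operatorname{tr}\hat P-\frac{\|\hat P\|^2+\|\hat Q\|^2}2\ \ge\ (1-0.545)\,\frac t{10}\ \ge\ \frac1{250}.\qquad\square\end{aligned}$$

The second inner iteration keeps $M$ fixed and changes the shift. The additional term in $B$ makes the smallest eigenvalue of $W$ grow.

**Algorithm SH** (shifting)

**Step 0.** (Initialize) Put $P^0=0$ and $l=0$.

**Step 1.** (Minimize) Solve (2.3) with $M=S^2$ and $C=SP^lS$. The matrix $P$ in (2.5) is then $P^l$. Form $Q^l$, and put

$$\nu^l=\|Q^l\|/\sqrt m,\qquad B^l=|Q^l|+\nu^lI,\qquad E^l=P^l-B^l/5 .$$

**Step 2.** (Termination) If $\|E^l\|\le\nu^l/20$, return the current pair and $P^l,Q^l,B^l$.

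**Step 3.** (Update) Put $P^{l+1}=B^l/5$, increase $l$ by one and return to Step 1. □

**Lemma 3.5.** *Algorithm SH stops after $O(\log2m)$ minimizations, and its output satisfies (3.1). If it returns $Q\ne0$, then $U^+,V^+\succ0$ and*

$$\omega^+\ge\Big(1+\frac1{400\sqrt m}\Big)\omega .$$

*Proof.* By (2.1), the map $Q\mapsto|Q|+\|Q\|I/\sqrt m$ is Lipschitz with constant 2. It vanishes at $0$, so $\|E^0\|\le\frac25\|Q^0\|$. Since $E^l=P^l-P^{l+1}$, Lemma 2.1 gives

$$\|E^{l+1}\|\le\tfrac25\|Q^{l+1}-Q^l\|\le\tfrac25\|E^l\|.$$

Consequently $\|Q^l-Q^0\|\le\|P^l\|\le\sum_{j<l}\|E^j\|\le\frac23\|Q^0\|$. It follows that $\|E^l\|\le3(2/5)^{l+1}\|Q^l\|$, which proves the bound on the number of minimizations. At termination $\|P\|\le(\frac25+\frac1{20})\|Q\|$, so (3.1) holds.

Now let $Q\neq0$. Since $E\succeq-\nu I/20\succeq-B/20$, we have $H\succeq W+3\theta B/40$. Hence Lemma 3.1 applies with $\alpha=\omega+\theta\nu/20$. Finally, $\lambda_{\max}(W^{-1}B)\le2\|Q\|/\omega$, so $\theta\nu\ge\omega/(20\sqrt m)$. □

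### 3.3 Global convergence and iteration bounds

We collect the standing hypotheses.

**Assumption G**

(G1) The function $f$ is closed, proper and convex, and $f(x_0)<\infty$.

(G2) The map $g$ is affine, and its linear part is injective.

(G3) Each minimization of $F$ is performed exactly. □

**Theorem 3.6.** *Suppose that Assumption G holds and that $(x^*,Z^*)$ is a KKT point of (1.1). Define $R$ and $\Gamma$ by (2.7), and put*

$$\Lambda=\log\left(\frac2\varepsilon\Big(1+\frac{R^2}{m\delta^2}\Big)\right).$$

*Then Algorithm EQ, with either inner iteration, is well defined and returns a point $x$ with*

$$\operatorname{dist}(g(x),\mathbf S^m_+)\le3\varepsilon\sqrt\Gamma,\qquad f(x)-f(x^*)\le\varepsilon\big(|f(x_0)-f(x^*)|+\Gamma\big). \tag{3.7}$$

(a) *With Algorithm RW, it takes at most $\lceil250\,m\Lambda\rceil$ outer iterations and $O(m\Lambda(\Lambda+\log m))$ minimizations, all with $C=0$.*

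(b) *With Algorithm SH, it takes at most $\lceil250\sqrt m\,\Lambda\rceil$ outer iterations and $O(\sqrt m\,\Lambda\log2m)$ minimizations.*

*Proof.* By induction, Lemmas 3.3–3.5 show that every inner iteration stops, that (3.1) holds, and that $U_k,V_k\succ0$. Thus Lemma 3.2 applies throughout.

Suppose that Step 2 is reached with index $k$, so that $T_k<1/\varepsilon$. Parts (iii) and (iv) of Lemma 3.2 give $\|W_k\|^2\le2\Gamma T_k$. Hence

$$\|W_k\|^2<m\delta^2e^{\Lambda}. \tag{3.8}$$

(a) By the arithmetic-geometric mean inequality, (2.4) and Lemma 3.4,

$$\|W_k\|^2\ge m\det(U_kV_k)^{1/m}\ge m\delta^2e^{k/(250m)} .$$

With (3.8) this gives $k<250m\Lambda$. Lemma 3.4 also gives

$$\omega_k\ge\delta\Big(1-\frac1{200m}\Big)^k\ge\delta e^{-k/(199m)}\ge\delta e^{-2\Lambda}.$$

Therefore $\|W_k\|/\omega_k\le\sqrt m\,e^{5\Lambda/2}$. Since $\Lambda\ge\log2$, Lemma 3.3 shows that each outer iteration uses $O(\Lambda+\log m)$ minimizations.

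(b) By Lemma 3.5,

$$\|W_k\|^2\ge m\omega_k^2\ge m\delta^2\Big(1+\frac1{400\sqrt m}\Big)^{2k}\ge m\delta^2e^{k/(250\sqrt m)} .$$

With (3.8) this gives $k<250\sqrt m\,\Lambda$. Each outer iteration uses $O(\log2m)$ minimizations.

If the algorithm stops in Step 2, its output is an exact solution. If it stops in Step 1, then $T_k\ge1/\varepsilon$. In that case (3.7) follows from Lemma 2.2 and from parts (i) and (ii) of Lemma 3.2 with $x'=x^*$. □

Theorem 3.6 quantifies the effect of a warm start. If $R>0$ and $\delta=R/\sqrt m$, then $\Lambda=\log(4/\varepsilon)$. The constraint violation is at most $5\varepsilon R$, and the excess in the objective is at most $\varepsilon(|f(x_0)-f(x^*)|+2R^2)$. The bound on the work thus depends only on $m$ and the reduction factor $\varepsilon$. The starting pair may be infeasible or lie on the boundary. Misjudging $R$ by a factor $c>1$ adds only $O(\log c)$ to the value of $\Lambda$ needed for the same accuracy.

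For a cold start, consider a solvable linear or convex quadratic program in the diagonal case, with integer data of total bit length $L$. It has a KKT point with entries of size $2^{O(L)}$. Starting from $x_0=0$, $Z_0=0$ and $\delta=1$, both errors fall below $2^{-L}$ with $\Lambda=O(L)$. Algorithm RW then solves $O(mL^2)$ linear systems in total. Algorithm SH needs $O(\sqrt m\,L)$ matrix factorizations, because $M$ is fixed during each inner iteration.

A semidefinite program can have a positive duality gap, or its dual optimal value may not be attained. The method needs no change in these cases.

**Theorem 3.7.** *Suppose that Assumption G holds and that $f\ge\underline f>-\infty$ on the set $\{x:\operatorname{dist}(g(x),\mathbf S^m_+)\le r_0\}$. Let $x'\in\operatorname{dom}f$ be any feasible point, and put*

$$\Gamma'=m\delta^2+\max\{f(x_0),f(x')\}-\underline f+\langle V_0,g(x')\rangle,\qquad\Lambda=\log\frac{2\Gamma'}{m\delta^2\varepsilon^2}.$$

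*Then the bounds (a) and (b) of Theorem 3.6 hold with this $\Lambda$. The output satisfies*

$$\operatorname{dist}(g(x),\mathbf S^m_+)\le\varepsilon r_0,\qquad f(x)\le f(x')+\varepsilon\Gamma'.$$

*Proof.* The algorithm is well defined as before. By Lemma 3.2 (i), $f(\bar x_k)\ge\underline f$. Part (ii) then gives

$$D_k\le f(x_0)-\underline f+(T_k-1)\big(f(x')-\underline f\big)+\langle V_0,g(x')\rangle\le T_k(\Gamma'-m\delta^2).$$

By part (iii), $\|W_k\|^2\le\Gamma'T_k^2$. Thus (3.8) holds whenever $T_k<1/\varepsilon$, and the proofs of (a) and (b) apply unchanged. The error bounds follow from parts (i) and (ii). □

A number $\underline f$ exists whenever the dual problem is feasible. Indeed, if $Z'\succeq0$ and $\inf_xL(x,Z')$ is finite, we may take $\underline f=\inf_xL(x,Z')-r_0\|Z'\|$.

## 4 A Lower Bound for Quadratic Penalty Methods

We now show that the factor $m$ in Theorem 3.6 (a) cannot be improved by a better rule for the parameters. Let $n=m$ and $g_i(x)=x_i$. By a *penalty method* we mean a deterministic procedure that chooses positive vectors $\mu^{(1)},\mu^{(2)},\dots$ adaptively. For each vector it receives the minimizer of (1.2) and the value of $f$ there. It has no other access to $f$, and it may return any point. Algorithm EQ with Algorithm RW, started from $x_0=0$ and $Z_0=0$, is such a method. The proof below uses a resisting oracle in the sense of [13].

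**Theorem 4.1.** *Let $m\ge2$ and $\varepsilon_m=1/(8m^3)$. There is a finite family of polyhedral convex functions $f$ with the following properties.*

(i) *Each $f$ is finite at $0$ and satisfies $|f|\le m^2$ on its domain. The problem of minimizing $f$ over $x\ge0$ has a KKT point with entries at most $2m^2$.*

(ii) *Every penalty method that uses fewer than $m$ minimizations fails, for some $f$ in the family, to return a point with $\min_ix_i\ge-\varepsilon_m$ and $f(x)\le f(x^*)+\varepsilon_m$.*

*Proof.* Put $K=2m$ and $\gamma_j=m+1-j$. For $J\subseteq\{1,\dots,m\}$, let

$$\Omega_J=\Big\{s\in\mathbf R^m:\ s\ge0,\ \ \sum_js_j\le m,\ \ s_j\le1\ \text{for } j\in J\Big\}.$$

Define $f_J(x)$ as the minimum of $-\sum_j\gamma_js_j$ over all $s\in\Omega_J$ with

$$K\sum_{i\ge j}s_i\le x_j\quad(j\in J),\qquad s_j\le1-Kx_j\quad(j\notin J). \tag{4.1}$$

If there is no such $s$, put $f_J(x)=+\infty$. This function is polyhedral and convex. It is finite at $0$, and its finite values lie in $[-m^2,0]$.

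Let $f^*=-\sum_j\gamma_j$. Put $(x_j^*,z_j^*)=(K\gamma_j,0)$ for $j\in J$, and $(x_j^*,z_j^*)=(0,K\gamma_j)$ for $j\notin J$. The upper bounds on the $s_j$ give $f_J(x)\ge f^*+\sum_jz_j^*x_j$ for all $x$. Equality holds at $x^*$, where $s=(1,\dots,1)$ is admissible. Thus $(x^*,\operatorname{diag}(z^*))$ is a KKT point with value $f^*$, and (i) follows.

To minimize (1.2), we minimize jointly over $x$ and $s$. For fixed $s$, the best $x$ allowed by (4.1) is

$$x_j=K\sum_{i\ge j}s_i\quad(j\in J),\qquad x_j=-\frac{\max\{s_j-1,0\}}K\quad(j\notin J). \tag{4.2}$$

It remains to minimize over $\Omega_J$ the function

$$\varphi(s)=-\sum_j\gamma_js_j+\sum_{j\in J}\frac{K^2}{2\mu_j}\Big(\sum_{i\ge j}s_i\Big)^2+\sum_{j\notin J}\frac{\max\{s_j-1,0\}^2}{2K^2\mu_j}.$$

Say that the index $j$ *blocks* $\mu$ if either $j\in J$ and $\mu_j\le1$, or $j\notin J$ and $\mu_j>1$. We claim that if $j$ blocks $\mu$, then every minimizer of $\varphi$ has $s_i=0$ for all $i>j$.

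Suppose instead that $s_i>0$ for some $i>j$, and move a small amount $\eta>0$ from $s_i$ to $s_j$. The linear term decreases by at least $\eta$, and no term of the second sum increases. There are two cases.

* If $j\notin J$, the move stays in $\Omega_J$. The third sum increases by at most $m\eta/K^2<\eta$.
* If $j\in J$, the third sum does not increase. Moreover $\varphi(s)\le\varphi(0)=0$ gives $K^2s_j^2/2\le m^2$. Hence $s_j<1$, and the move stays in $\Omega_J$.

In both cases $\varphi$ decreases, a contradiction. This proves the claim.

Consider the points with $s_i=0$ for all $i>j$. On them, the set $\Omega_J$, the function $\varphi$ and the map (4.2) depend on $J$ only through $J\cap\{1,\dots,j\}$. So if $j$ blocks $\mu$, this intersection determines the minimizer and the minimum value of (1.2). It therefore also determines the value of $f_J$ at the minimizer.

Now take a penalty method with fewer than $m$ minimizations. We may assume that it uses exactly $m-1$. When it presents $\mu^{(j)}$, put $j$ into $J$ if and only if $\mu_j^{(j)}\le1$. Then $j$ blocks $\mu^{(j)}$, so the answer does not depend on our later choices. At the end there are two sets consistent with all the answers, namely a set $J$ containing $m$ and $J'=J\setminus\{m\}$. The method returns the same point $x$ for both.

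Suppose that $x$ meets the requirements in (ii) for $J'$. Then $f_{J'}(x)$ is finite, so $x_m\le1/K$ by (4.1). Every $s$ admissible in the definition of $f_J(x)$ therefore satisfies $s_m\le1/K^2$. It also satisfies $s_j\le1+K\varepsilon_m$ for $j<m$. Hence

$$f_J(x)\ge f^*+1-\frac1{K^2}-K\varepsilon_m\sum_j\gamma_j\ge f^*+\frac12 ,$$

and the method fails for $J$. □

On this family, with $x_0=0$, $Z_0=0$ and $\delta=1$, Theorem 3.6 reaches the accuracy $\varepsilon_m$ with $\Lambda=O(\log m)$. The best penalty method thus needs between $m$ and $O(m\log^2m)$ minimizations in the worst case, whereas $O(\sqrt m\log^2m)$ suffice with shifts.

## 5 Conclusions

For a convex objective and affine conic constraints satisfying Assumption G, adjusting the parameters of a quadratic penalty function gives an exterior point method with a polynomial iteration bound. When a KKT point exists, the bound depends on the starting point only through the logarithm of the initial error. The linear dependence on $m$ is optimal, up to logarithmic factors, among deterministic penalty methods for general convex objectives. Shifts reduce it to $\sqrt m$.

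The results have limits. The error bounds concern the averaged point, and the counts refer to exact minimizations, not to bit operations. The lower bound uses nonsmooth extended-valued objectives and makes no claim about quadratic ones. We have not treated the nonconvex problems of [6, 18], and we have neither tuned the constants nor tested the method numerically. Whether the second factor $\Lambda$ in Theorem 3.6 (a) is necessary remains open.

## References

[1] J.V. Burke and S. Xu, The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, *Math. Oper. Res.* 23 (1998) 719–734.

[2] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Program.* 153 (2015) 687–713.

[3] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

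[4] A. Ene and A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, arXiv:1902.06391, 2019.

[5] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[6] Y. Igarashi and H. Yabe, A primal-dual exterior point method with a primal-dual quadratic penalty function for nonlinear optimization, *Pac. J. Optim.* 11 (2015) 721–736.

[7] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984) 373–395.

[8] M. Kojima, N. Megiddo and S. Mizuno, A primal-dual infeasible-interior-point algorithm for linear programming, *Math. Program.* 61 (1993) 263–280.

[9] C. Kümmerle, C. Mayrink Verdun and D. Stöger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, arXiv:2012.12250, 2020.

[10] O.L. Mangasarian, A generalized Newton method for absolute value equations, *Optim. Lett.* 3 (2009) 101–108.

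[11] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[12] R.D.C. Monteiro, I. Adler and M.G.C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, *Math. Oper. Res.* 15 (1990) 191–214.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] Yu.E. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997) 1–42.

[15] M.J.D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, R. Fletcher (ed.), Academic Press, London, 1969, pp. 283–298.

[16] D. Straszak and N.K. Vishnoi, On a natural dynamics for linear programming, arXiv:1511.07020, 2015.

[17] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, An inexact proximal path-following algorithm for constrained convex minimization, *SIAM J. Optim.* 24 (2014) 1718–1745.

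[18] H. Yamashita and T. Tanabe, A primal-dual exterior point method for nonlinear optimization, *SIAM J. Optim.* 20 (2010) 3335–3363.

[19] Y. Ye, M.J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, *Math. Oper. Res.* 19 (1994) 53–67.

[20] E.A. Yıldırım and S.J. Wright, Warm-start strategies in interior-point methods for linear programming, *SIAM J. Optim.* 12 (2002) 782–810.
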